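# Cover Degrees and Facet Coefficients in Linear-Programming Decoding of Nonbinary Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flanagan, Skachek, Byrne and Greferath proved that every rational point of the linear-programming (LP) decoding polytope of a code over a finite ring is a normalized graph-cover pseudocodeword. Here the degree of the required cover is determined asymptotically. Over $\mathbb F_2$, twice the denominator of the point always suffices. It is shown that over $\mathbb F_q$, with $q=2^\nu\to\infty$, the worst-case ratio of least cover degree to denominator is $\exp(q^{c+o(1)})$ for one parity check and $\exp\exp(q^{c+o(1)})$ for arbitrarily many, where $c=\log_2 3-2/3\approx0.918$. It is also shown that the largest facet coefficient of a single parity-check polytope with unit coefficients has $q^{c+o(1)}$ bits. The same results hold for all finite fields, Galois rings and rings $\mathbb Z_q$, with $c$ the growth exponent of tri-colored sum-free sets ($c=1$ for $\mathbb Z_q$). For other rings with identity, a lower bound with exponent $1/2$ and an upper bound with exponent $1$ are obtained. The upper bounds are independent of the check degree. The doubly exponential lower bound already holds at vertices of the polytope, for low-density codes whose length is exponential in a power of $q$.

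**Keywords:** Linear-programming decoding, nonbinary codes, pseudocodewords, graph covers, sum-free sets.

## I. Introduction

The failures of LP decoding [2] and of message-passing decoding are commonly studied through the same objects, namely codewords in finite covers of the Tanner graph [3]. For binary codes these objects are arithmetically simple. Koetter, Li, Vontobel and Walker [4] showed that an integer vector is an unscaled pseudocodeword exactly when it lies in the fundamental cone and reduces modulo 2 to a codeword. The binary decoding polytope, moreover, is described by inequalities with coefficients $0,\pm1$.

Flanagan, Skachek, Byrne and Greferath [1] extended LP decoding to codes over a ring with $q$ elements, and proved that LP pseudocodewords and graph-cover pseudocodewords remain equivalent. Both their polytope and their LP pseudocodewords are defined through auxiliary variables. To realize a given rational decoder output in a cover, they solve for these variables by Cramér's rule [1, Sec. IX]. The resulting bound on the cover degree grows with $q$, with the check degrees and with the number of checks. One may ask how much of this loss is necessary.

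For very small alphabets, almost none is. Skachek [5] studied the analogue of [4] over $\mathbb F_3$. Single parity-check polytopes also occur in phylogenetics, and they are known to be normal for the groups $\mathbb Z_2$, $\mathbb Z_3$ and $\mathbb Z_2^2$ (see [6], [7]). Hence two, three and two times the denominator suffice over $\mathbb F_2$, $\mathbb F_3$ and $\mathbb F_4$, respectively. Dinu and Vodička [7] proved that normality fails for $q=6$ and all $q\ge8$; their general obstruction is one of parity. Inequalities without auxiliary variables were constructed by Liu and Draper [8] and by Rosnes and Helmling [9], who leave the general case open.

In this work we prove matching lower and upper bounds for the cover degree and for the facet coefficients, over fields, Galois rings and $\mathbb Z_q$. Both quantities turn out to be governed by the exponent that appears in the solution of the cap set problem [10]–[12]. Thus the dependence on the check degree in [1] can be removed entirely, whereas the cost in $q$ is doubly exponential.

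The lower bounds place a simplicial complex with large torsion inside one check of degree three. The complex is a variant of Speyer's telescope, as presented by Newman [15], and the embedding uses the sum-free sets of Kleinberg, Sawin and Speyer [13] and Pebody [14]. The closest earlier constructions are the labelled cubic graphs of [7] and the universal three-way tables of De Loera and Onn [16].

The upper bounds use partial sums, as the cascaded polytope of [1] does. They also use the polynomial method in Petrov's group-ring form [17], the leading-term idea of Sawin and Tao [18], and Kempf's idea of a unique optimal filtration [19]. Induction by merging two columns of a table was used for a different problem by Michałek and Ventura [20].

Section II fixes notation, and Section III states the results. Section IV reduces them to questions about one check. The lower bounds are proved in Section V. Section VI establishes a structural property of faces, from which the upper bounds are derived in Section VII. Open questions appear in Section VIII.

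## II. General Settings

Let $\mathfrak R$ be a ring with identity and $q\ge2$ elements, and let $G$ be its additive group. Let $\mathcal H$ be a parity-check matrix over $\mathfrak R$ with no zero row or column. Row $j$ has support $\mathcal I_j$ and local code
$$\mathcal C_j=\Big\{(b_i)_{i\in\mathcal I_j}:\sum_i b_i\mathcal H_{j,i}=0\Big\}.$$
The polytope $\mathcal Q$ of [1] consists of the pairs $(f,w)$ in which each $w_j$ is a probability distribution on $\mathcal C_j$ and
$$f_i^{(a)}=\sum_{b\in\mathcal C_j,\ b_i=a}w_{j,b}\qquad(i\in\mathcal I_j,\ a\ne0).$$
We put $f_i^{(0)}=1-\sum_{a\ne0}f_i^{(a)}$, and write $\bar{\mathcal Q}$ for the projection of $\mathcal Q$ onto $f$. We say that $f$ is *realized in an $M$-cover* if some $M$-cover of the labelled Tanner graph has a codeword in which exactly $Mf_i^{(a)}$ copies of symbol $i$ equal $a$, for all $i$ and $a$.

**Theorem 2.1** ([1, Sec. VII]). *A point $f$ is realized in an $M$-cover if and only if there is $w$ such that $(f,w)\in\mathcal Q$ and $Mw$ is integral.*

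**Definition 2.1.** For rational $f\in\bar{\mathcal Q}$, let $N(f)$ be its least common denominator, and let $M(f)$ be the least degree of a cover realizing it. Let $\mu(\mathfrak R,m)$ be the supremum of $M(f)/N(f)$ over all such $f$ and all matrices $\mathcal H$ with at most $m$ rows. The length and the row weights are unrestricted.

**Example 2.1.** For the binary check $x_1+x_2+x_3=0$ and $f=(\frac12,\frac12,\frac12)$, the only possible $w$ is uniform on the four codewords. Thus $N(f)=2$ and $M(f)=4$.

**Definition 2.2.** For a single check of degree $d\ge3$ with unit coefficients, $\bar{\mathcal Q}$ is full-dimensional (see Section IV). Each facet therefore has a unique inequality $\sum\xi_{i,a}f_i^{(a)}\ge\xi_0$ with coprime integers $\xi_{i,a}$. Let $\beta(\mathfrak R)$ be the supremum of $|\xi_{i,a}|$ over all facets and all $d\ge3$.

Fix a decomposition $G=\mathbb Z_{r_1}\times\dots\times\mathbb Z_{r_\nu}$ with all $r_i\ge 2$, and define
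$$\theta_r=\min_{0<\rho\le1}\frac{1+\rho+\dots+\rho^{r-1}}{\rho^{(r-1)/3}},\qquad \theta=\theta_{r_1}\cdots\theta_{r_\nu}.$$
Then $\theta_2=3/2^{2/3}\approx1.890$ and $\theta_3\approx2.755$. The arithmetic-geometric mean inequality, applied to the first $\lfloor2(r-1)/3\rfloor+1$ terms, gives $\theta_r\ge r/2$. Hence $\sqrt q\le\theta\le q$.

We call $\mathfrak R$ *standard* if $G=\mathbb Z_r^\nu$ with $r$ a prime power or $\nu=1$, and then we use this decomposition. Finite fields, Galois rings and $\mathbb Z_q$ are standard. Put
$$\Theta=\begin{cases}\theta&\text{if }\mathfrak R\text{ is standard},\\ q&\text{otherwise}.\end{cases}$$

A *tri-colored sum-free set* of size $s$ is a family $(a^1_k,a^2_k,a^3_k)$, $1\le k\le s$, such that $a^1_j+a^2_k+a^3_l=0$ exactly when $j=k=l$. We use three known facts.

- **(F1)** [13], [14]. For fixed $r\ge2$ and $\varepsilon>0$ and all large $n$, the group $\mathbb Z_r^n$ has a tri-colored sum-free set of size at least $\theta_r^nr^{-\varepsilon n}$.
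- **(F2)** (Kemperman–Scherk [21]). If some element has exactly one representation in $A+B\subseteq G$, then $|A+B|\ge|A|+|B|-1$. By induction, a unique representation in $B_1+\dots+B_k$ implies $\sum_j(|B_j|-1)\le q-1$.
- **(F3)** Let $\kappa$ be the least integer such that every sequence of $\kappa$ elements of $G$ has a nonempty zero-sum subsequence. Then $\kappa\le q$. For $G=\mathbb Z_r^\nu$ with $r$ a prime power, $\kappa=\nu(r-1)+1$ (Olson [22]).

## III. Main Results

In the following theorems, $0<\varepsilon<1/2$ is fixed, and $\mathfrak R$ is any ring with identity having $q\ge q_0(\varepsilon)$ elements.

**Theorem 3.1.** *For every $m\ge1$,*
$$\min\{m\theta q^{-\varepsilon},\ \exp(\theta q^{-\varepsilon})\}\ \le\ \ln\mu(\mathfrak R,m)\ \le\ \min\{m\Theta q^{\varepsilon},\ \exp(\Theta q^{\varepsilon})\}.$$

**Theorem 3.2.** *There are matrices with entries $0,\pm1$, and with row and column weights bounded by an absolute constant, for which $\bar{\mathcal Q}$ has a vertex $f$ with $N(f)\le q$ and, respectively:*

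1. *the length is $O(q)$ and $M(f)\ge\exp(\theta q^{-\varepsilon})$;*
2. *the length is at most $e^\theta$ and $M(f)\ge\exp\exp(\theta q^{-\varepsilon})$.*

**Theorem 3.3.** $\ \theta q^{-\varepsilon}\le\ln\beta(\mathfrak R)\le\Theta q^{\varepsilon}$.

For standard rings, therefore, each of $\ln\mu(\mathfrak R,1)$, $\ln\ln\sup_m\mu(\mathfrak R,m)$ and $\ln\beta(\mathfrak R)$ equals $q^{c+o(1)}$, where $c=\log_q\theta$.

| Ring | $c$ |
|---|---|
| $\mathbb F_{2^\nu}$ | $0.918\ldots$ |
| $\mathbb F_{3^\nu}$ | $0.922\ldots$ |
| $\mathbb Z_q$, including prime fields | $1-o(1)$ |

The vertices in Theorem 3.2 do occur as LP solutions. With orthogonal modulation over the Gaussian channel, the cost vector is a surjective linear function of the received word. Each vertex is then the unique optimum with positive probability.

## IV. Profiles and Faces

Fix a *width* $d$ and a *target* $g\in G$. A *word* is a vector $x\in G^d$ with $\sum x_i=g$, and a *table* is a list of words, written as rows. Let $e_{i,a}$ be the unit vectors of $\mathbb Z^{[d]\times G}$, and put $v(x)=\sum_ie_{i,x_i}$.

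Let $\Lambda$ be the lattice of integer arrays $h=(h_i(a))$ whose *height* $\sum_ah_i(a)$ is the same for all $i$. It has the basis
$$\omega=\sum_ie_{i,0},\qquad\langle i,a\rangle=e_{i,a}-e_{i,0}\quad(a\ne0).$$
We write $\|\cdot\|$ for the $\ell_1$-norm in this basis. With $\langle i,0\rangle=0$, we have $v(x)=\omega+\sum_i\langle i,x_i\rangle$.

A *profile* is a nonzero, nonnegative $h\in\Lambda$. It is *realizable* if it is a sum of vectors $v(x)$, that is, if it lists the column counts of a table. It is *feasible* if it lies in the cone generated by the $v(x)$, or equivalently if some positive multiple is realizable.

For $d\ge3$ this cone spans $\Lambda\otimes\mathbb R$. Indeed, the entries of a uniformly random word are uniform and pairwise independent, so $\sum c_i(x_i)$ is constant only if every function $c_i$ is. A *facet functional* is a primitive integer functional $\xi$ on $\Lambda$ that is nonnegative on the cone and vanishes on a facet. For $g=0$, the numbers $\xi(\langle i,a\rangle)$ are the coefficients in Definition 2.2, since unit check coefficients only permute coordinates.

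**Lemma 4.1.** *Let $f\in\bar{\mathcal Q}$ be rational, and let $N=N(f)$. For each check $j$, define a profile with target $0$ by*
$$h^j_i(a)=N\sum_{b:\ b\mathcal H_{j,i}=a}f_i^{(b)}\qquad(i\in\mathcal I_j).$$
*Each $h^j$ is feasible. The point $f$ is realized in an $M$-cover if and only if $M=tN$ for an integer $t$ such that every $th^j$ is realizable.*

*Proof.* Map each local codeword to the word $(b_i\mathcal H_{j,i})_i$. This gives feasibility and, by Theorem 2.1, necessity. Conversely, take a table for $th^j$. In column $i$, replace the occurrences of each $a$ by its preimages $b$, using each preimage $tNf_i^{(b)}$ times. The rows become local codewords, and their empirical distribution is the required $w_j$. ∎

A *face* $F$ is the set of words minimizing $\sum_ic_i(x_i)$, for some costs $c_i:G\to\mathbb R$. These sets correspond to the nonzero faces of the cone. Let $L(F)$ be the lattice generated by the $v(x)$ with $x\in F$, and put
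$$|u|_F=\min\Big\{\sum_{x\in F}|z_x|:\ u=\sum_{x\in F}z_xv(x),\ z_x\in\mathbb Z\Big\}.$$
The face is *normalized* if $c_i\ge0=c_i(0)$ for all $i$. This can be arranged by translating the columns and the target, which changes the largest coefficient of a facet by a factor of at most two.

Let $F$ be normalized. For $S\subseteq[d]$, write $x_S=\sum_{i\in S}x_i$. For nonempty $S$ and $b\in G$, choose a cheapest $z\in G^S$ with sum $b$, taking $z=0$ when $b=0$. Define $\langle S,b\rangle=\sum_{i\in S}\langle i,z_i\rangle$, and $\langle\emptyset,0\rangle=0$. A word is *light* if it has fewer than $2\kappa$ nonzero entries.

**Lemma 4.2.**

1. *For $x\in F$, we have $\big|\langle S,x_S\rangle-\sum_{i\in S}\langle i,x_i\rangle\big|_F\le2$.*
2. *For a partition $\mathcal P=(S_1,\dots,S_k)$ of $[d]$ into nonempty sets, $F^{\mathcal P}=\{(x_{S_j})_j:x\in F\}$ is a normalized face. The linear map $\iota$ given by $\omega\mapsto\omega$ and $\langle j,b\rangle\mapsto\langle S_j,b\rangle$ satisfies $|\iota u|_F\le|u|_{F^{\mathcal P}}$.*
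3. *The light words of $F$ generate $L(F)$.*

*Proof.*

1. Replacing the part of $x$ in $S$ by the chosen cheapest vector gives another word of $F$.
2. Give each value $b$ in column $j$ the cost of the chosen vector for $(S_j,b)$. The minimizers are the elements $y\in F^{\mathcal P}$, and each $\iota v(y)$ equals $v(x)$ for some $x\in F$.
3. Let $y\in F$ have the fewest nonzero entries. Erasing a zero-sum set of entries does not raise the cost, so $y$ has fewer than $\kappa$ nonzero entries. Given $x\in F$, split the support of $x-y$ into zero-sum blocks of size at most $\kappa$. Let $y^k$ agree with $x$ on block $k$ and with $y$ elsewhere. Then $v(x)-v(y)=\sum_k(v(y^k)-v(y))$. The corresponding cost differences are nonnegative and sum to zero. Hence each $y^k$ is a light word of $F$. ∎

## V. Pseudocodewords Requiring Large Covers

### A. Embedding a Graph in One Check

Consider a tripartite graph with classes $V_1,V_2,V_3$, indexed modulo 3. An edge between $u\in V_i$ and $u'\in V_{i+1}$ has *type* $i$ and is oriented towards $u'$. A map $\pi$ from the vertices to $G$ gives this edge the label $\pi(u')-\pi(u)$. The labels on a triangle sum to zero. We call $\pi$ *faithful* if, conversely, any three edges of types $1,2,3$ whose labels sum to zero form a triangle.

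The graph is *$C$-layered* if its vertices are divided into layers $0,1,2,\dots$ of size at most $C$, and every edge lies within one layer or joins consecutive layers.

**Lemma 5.1.** *Fix $C$ and $0<\varepsilon<1/2$. For large $q$, every $C$-layered tripartite graph with at most $\theta q^{-\varepsilon}$ layers has a faithful map to $G$.*

*Proof.* Write three edges of types $1,2,3$ as $u_1u_2'$, $u_2u_3'$, $u_3u_1'$, with $u_i,u_i'\in V_i$. We need the equation
$$\sum_{i=1}^3\big(\pi(u_i')-\pi(u_i)\big)=0\tag{1}$$
to imply $u_i=u_i'$ for all $i$. Put $\eta=\varepsilon/4$.

1. *Reduction to bounded factors.* Choose $L$ with $L/2\ge(3L)^{1-\eta}$, and put $R=\lceil(3L)^{1/\eta}\rceil$. Replace each factor $\mathbb Z_r$ with $r>R$ by $\mathbb Z_L^k$, where $k=\lfloor\log_{3L}r\rfloor$. Since $\theta_L^k\ge r^{1-2\eta}$, this reduces $\theta$ by a factor of at most $q^{2\eta}$.

   A faithful map to the new group yields one to $G$. Represent elements of $\mathbb Z_L^k$ by digits in $[0,L)$, and read them in base $3L$. The sum (1) then has digits of absolute value below $3L$. It vanishes modulo $r\ge(3L)^k$ only if all its digits vanish.

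2. *Addresses.* By (F1), there is $n_0$ such that every $\mathbb Z_r^{n_0}$ with $2\le r\le R$ has a sum-free set of size at least $\theta_r^{n_0}r^{-\eta n_0}$. Reserve factors forming a group $G_0$ with $(\ln q)^{13}\le|G_0|\le R(\ln q)^{13}$. Collect the others into blocks $G_1,\dots,G_k$ of the form $\mathbb Z_r^{n_0}$, discarding boundedly many. The sizes $s_j$ of their sum-free sets satisfy $\prod s_j\ge\theta q^{-4\eta}$ for large $q$.

   Using a Gray code, give the layers distinct addresses in $\prod_j[s_j]$, so that consecutive addresses differ in one position. Suppose that the address of a vertex has digit $l$ in position $j$. Define the $G_j$-component of $\pi$ to be $0$, $a_l^1$ or $a_l^1+a_l^2$, according as the vertex lies in $V_1$, $V_2$ or $V_3$. An edge of type $i$ with digit $l$ at both ends then has $G_j$-label $a_l^i$.

3. *Tags.* The tag of a vertex records its class, its index within its layer, and its layer modulo 4. It also records the position at which its address changes towards the next layer, the position at which it changes towards the previous layer, and its own digits at these two positions. There are $O(\ln^2q)$ tags.

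   Assign independent uniform elements of $G_0$ to the tags, and use them as the $G_0$-component of $\pi$. There are $O(\ln^{12}q)$ choices of six tags in which some $u_i$ and $u_i'$ have different tags. Each satisfies (1) with probability $1/|G_0|$. We can therefore fix an assignment for which (1) forces $u_i$ and $u_i'$ to have the same tag for every $i$.

4. *Faithfulness.* Suppose that (1) holds, and fix a position $j$. If each of the three edges has equal $j$-th digits at its two ends, then sum-freeness makes all six digits equal.

   Otherwise some edge changes digit $j$. The three recorded residues differ pairwise by at most one modulo 4, so they take exactly two adjacent values. Exactly two edges therefore change layer. They share the tag whose residue occurs once, and they leave its layer in the same direction, so both change position $j$. All three tags then record digit $j$.

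   In either case, $u_i$ and $u_i'$ agree in digit $j$. They thus have the same address and the same index, and are equal. ∎

### B. A Check with Prescribed Torsion

**Proposition 5.2.** *Fix $0<\varepsilon<1/2$. For large $q$ and every integer $2\le D\le\exp(\theta q^{-\varepsilon})$, the following hold in width 3 with target 0.*

1. *There is a feasible profile $h$ of height at most $q$, with coprime entries bounded by an absolute constant, such that $th$ is realizable only if $D$ divides $t$.*
2. *Some facet has a coefficient of absolute value at least $D/6$.*

*Proof.* Let $D$ have binary expansion $1\epsilon_1\cdots\epsilon_\ell$. Take a path $o_0,\dots,o_\ell$ and attach two oriented 3-cycles $\mathsf a_k,\mathsf b_k$ at each $o_k$. Attach discs along closed walks of bounded length representing the cycles
$$\mathsf b_0-\mathsf a_0,\qquad \mathsf a_k-\mathsf a_{k-1},\qquad \mathsf b_k-2\mathsf b_{k-1}-\epsilon_k\mathsf a_{k-1}\qquad(1\le k\le\ell).$$
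The walks of index $k\ge1$ cross the edge $o_{k-1}o_k$ once in each direction. A disc along $u_1\cdots u_n$ is triangulated with new vertices $z,z_1,\dots,z_n$ and triangles $u_ju_{j+1}z_j$, $u_{j+1}z_jz_{j+1}$, $z_jz_{j+1}z$, indexed cyclically.

The resulting simplicial complex $X'$ has $H_1(X')=\mathbb Z$, generated by $\mathsf a_0$, and $\mathsf b_\ell=D\mathsf a_0$ in homology. One further disc along $\mathsf b_\ell$ gives a complex $X$ in which $\mathsf a_0$ has order $D$.

Subdivide either complex barycentrically, and let $V_i$ consist of the barycenters of the $(i-1)$-simplices. The graph is $C$-layered with $\ell+1$ layers, for an absolute constant $C$. Its triangles are exactly the 2-simplices, and every edge lies in one.

Apply Lemma 5.1 with $\varepsilon/2$. Faithfulness implies that edges of the same type have distinct labels. Let $A_i$ be the set of labels of type $i$, and identify the edge of type $i$ and label $a$ with $e_{i,a}$. The words in $A_1\times A_2\times A_3$ form a face $F$, and they correspond to the triangles. Under this identification $v$ is the boundary map, so $L(F)$ is the group of 1-boundaries. Every 1-cycle lies in $\Lambda$, since its net flow into each $V_i$ is zero.

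1. In $X$, write $\mathsf a_0=\sum_{x\in F}\zeta_xv(x)$ with rational $\zeta_x$, and put
$$h=\sum_x(\zeta_x-\lfloor\zeta_x\rfloor)\,v(x)=\mathsf a_0-\sum_x\lfloor\zeta_x\rfloor v(x).$$
This is a feasible profile with bounded entries and height at most $|F|=O(\ell)$, which is at most $q$. Every row of a table for $th$ lies in $F$. Hence $t\mathsf a_0\in L(F)$, and $D$ divides $t$. Dividing $h$ by the greatest common divisor of its entries preserves these properties.

2. In $X'$, the cycle $\mathsf a_0$ is outside the linear span of $L(F)$. This span is the intersection of the facet hyperplanes containing it. So some facet functional $\xi$ vanishes on $L(F)$ but not at $\mathsf a_0$, and then $|\xi(\mathsf b_\ell)|\ge D$. The subdivided cycle $\mathsf b_\ell$ is an alternating sum of six edges of type 1, and therefore of six vectors $\langle1,a\rangle$. ∎

### C. Proof of the Lower Bounds

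Put $Z=\exp(\theta q^{-\varepsilon/2})$, and apply Proposition 5.2 with $\varepsilon/2$ to the primes in $(Z/2,Z]$. Part 2 gives the lower bound in Theorem 3.3.

For large $q$ there are at least $Z/(3\ln Z)$ such primes. Hence some set $\Pi$ of at least $Z/(3q\ln Z)\ge\exp(\theta q^{-\varepsilon})$ of them yield profiles of one height $N\le q$. Take $\min\{m,|\Pi|\}$ checks $x_1+x_2+x_3=0$ on disjoint symbols, and give them the marginals $h/N$ for distinct primes of $\Pi$. Then $N(f)=N$, and by Lemma 4.1 each of these primes divides $M(f)/N$. This gives the lower bound in Theorem 3.1.

*Proof of Theorem 3.2.* Start from one such check, with profile $h$ and prime $D$. For each $(i,a)$ with $k=h_i(a)>0$, introduce new symbols $x',b_1,\dots,b_k$ and the check
$$x_i-x'-b_1-\dots-b_k=0.\tag{2}$$
Connect all $3N$ symbols $b$ in a path of equality checks. Let each check (2) use its own copy of $x_i$, and connect these copies to $x_i$ in the same way. The row and column weights are bounded, and the length is $O(N)$.

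Restrict to the face of $\bar{\mathcal Q}$ on which $x_i$ is supported on the support of $h_i$, each $b$ is supported on $\{0,1\}$, and each $x'$ avoids its value $a$. On this face the inequality
$$\Pr(x_i=a)\le\sum_{l=1}^k\Pr(b_l=1)$$
is valid, because $x_i=a$ forces some $b_l\ne0$. Imposing equality for all $(i,a)$ gives a smaller face. On it, the local codewords used by (2) are of two kinds:

- $x_i=x'\ne a$, and all $b_l=0$;
- $x_i=a$, $x'=a-1$, and exactly one $b_l$ equals 1.

All symbols $b$ have the same probability $z$ of being 1. Thus $\Pr(x_i=a)=h_i(a)z$, and summing over $a$ gives $z=1/N$. All marginals are now determined and are multiples of $1/N$. They are attained, by the feasibility of $h$ and the local codewords just listed. The face is therefore a vertex $f$ with $N(f)=N$, and $D$ divides $M(f)/N$.

This proves part 1. For part 2, take the block-diagonal matrix over all $D\in\Pi$ and the product of these vertices. Its length is $O(qZ)\le e^\theta$. ∎

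## VI. Structure of the Faces

We first dispose of very large check degrees. The following proposition is proved in the Appendix.

**Proposition 6.1.** *There is an integer $d_0$ with $4q^2\le d_0\le\exp(O(\ln^2q))$ such that the following holds. In every feasible profile of width $d>d_0$, the entries of some two columns can be paired so that replacing these columns by the column of pair sums leaves a feasible profile.*

From now on, a quantity is *small* if it is at most $\exp(O(\ln^2q))$, and *moderate* if it is at most $\exp(\Theta q^{o(1)})$. All implied bounds are uniform over rings, faces and profiles. The next proposition compresses the lattice of a face to low rank.

**Proposition 6.2.** *For every normalized face $F$ of width $d\le d_0$, there are an integer $\tau\ge1$ and an endomorphism $\Phi$ of $\Lambda$ such that:*

- *(a) $\|\Phi e\|$ is small for every basis vector $e$;*
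- *(b) $\tau$ and $|\tau(2e-\Phi e)|_F$ are moderate for every basis vector $e$;*
- *(c) $\Phi(L(F))$ has rank at most $\Theta q^{o(1)}$.*

For a standard ring with $r>\ln q$, we have $\theta\ge(r/2)^\nu=q^{1-o(1)}$. It therefore suffices to obtain rank $q^{1+o(1)}$ for every $G$, and rank $\theta q^{o(1)}$ for $G=\mathbb Z_r^\nu$ with $r\le\ln q$ a prime power. We treat these cases in turn.

### A. Arbitrary Groups

Call $\langle i,a\rangle$, $a\ne0$, *used* if $x_i=a$ for some $x\in F$. In each column, number the elements of $G$ from $0$ to $q-1$ in order of nondecreasing cost, starting with the zero element. Call this number the *index* of the element.

For a used vector $\langle i,a\rangle$, choose as its *witness* a word $x\in F$ with $x_i=a$ and least total index. For $j\ne i$, let $B_j$ contain the elements whose index is at most that of $x_j$. Any other representation of $g-a$ in $\sum_{j\ne i}B_j$ would give a word of $F$ with smaller total index. By (F2),
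$$\sum_{j\ne i}\operatorname{index}(x_j)\le q-1.\tag{3}$$

Put $B=\lceil e^{\sqrt{\ln q}}\rceil$, $k=\lceil\log_Bq\rceil$ and $J=\lfloor\log_2(d_0q)\rfloor+1$. For $0\le l<k$, put $d_{l+1}=\lceil2q/B^l\rceil\le3q/B^l$. Define $n_k=3qB$ and $n_l=3qB+Jn_{l+1}$.

*Claim.* For every normalized face $F$ of width at most $d_l$, there is a sublattice $U\subseteq\Lambda$ of rank at most $n_l$ such that each used vector $e$ satisfies $|e-u|_F\le2(k-l)$ for some $u\in U$.

We use downward induction on $l$. Call an entry *cheap* if its index is below $B^l$. There are at most $3qB$ cheap basis vectors $\langle i,a\rangle$, and none when $l=0$. For $l=k$ all are cheap, which proves that case.

Let $l<k$. By (3), the witness $x$ of $\langle i,a\rangle$ has fewer than $q/B^l$ entries outside column $i$ that are not cheap. Distribute the columns randomly among $d_{l+1}$ classes. With probability at least $1/2$, the class $S$ containing $i$ contains none of these entries. By the union bound, there are $J$ partitions such that this happens at least once for every used vector. We discard their empty classes.

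Let $U$ be generated by the cheap basis vectors and by the images under $\iota$ of the lattices that induction provides for these $J$ faces $F^{\mathcal P}$. By Lemma 4.2(1), $\langle i,a\rangle$ is within $|\cdot|_F$-distance 2 of
$$\langle S,x_S\rangle-\sum_{j\in S\setminus\{i\}}\langle j,x_j\rangle.$$
The subtracted terms lie in $U$. By Lemma 4.2(2), the first term is within distance $2(k-l-1)$ of $U$. The claim follows.

Apply the claim with $l=0$. Set $\tau=1$, $\Phi e=2u$ for used $e$, and $\Phi e=2e$ for the other basis vectors. Then (b) holds, and so does (a), because $\|v(x)\|\le d+1$. Finally, $\Phi(L(F))\subseteq U+\mathbb Z\omega$, whose rank is at most $1+6qBJ^k=q^{1+o(1)}$.

### B. Groups of Small Exponent

Let $G=\mathbb Z_r^\nu$, where $r\le\ln q$ is a power of the prime $p$. Put $s=\lfloor9\theta\rfloor+1$ and $\Delta=3^{3s/2}$. Let $\tau$ be the largest power of $p$ not exceeding $\Delta$.

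**Lemma 6.3.** *There is $K$ with $2\tau\le K\le e^{O(s)}$ such that the following holds. For any face $F$ of width 3 and any $x^1,\dots,x^s\in F$, there are a column $i$ and indices $k\ne l$ with*
$$\big|\tau\,(e_{i,x_i^k}-e_{i,x_i^l})\big|_F\le K.$$

*Proof.* We may assume that each $A_i=\{x_i^1,\dots,x_i^s\}$ has $s$ elements. Put $F'=F\cap(A_1\times A_2\times A_3)$ and $\Gamma=\mathbb Z^{3s}/L(F')$. We first show that one of the differences has $p$-power order in $\Gamma$. Suppose not.

Let $\Bbbk$ be the algebraic closure of $\mathbb F_p$. On $\Bbbk^{A_1}\times\Bbbk^{A_2}\times\Bbbk^{A_3}$, define
$$T(u_1,u_2,u_3)=\sum_{y\in F'}u_1(y_1)u_2(y_2)u_3(y_3).$$
Every character $\Gamma\to\Bbbk^*$ acts diagonally on the three spaces and preserves $T$. An element whose order is not a power of $p$ is nontrivial under some such character. The characters therefore separate the points of each $A_i$, so every invariant subspace of $\Bbbk^{A_i}$ is a coordinate subspace.

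1. *The form $T$ vanishes on large subspaces.* We have $\Bbbk[G]\cong\Bbbk[z_1,\dots,z_\nu]/(z_1^r,\dots,z_\nu^r)$. Let $V$ be spanned by the monomials of degree greater than $\nu(r-1)/3$. Then $V^3=0$. Each remaining monomial contributes at least 1 to $(1+\dots+\rho^{r-1})^\nu\rho^{-\nu(r-1)/3}$, so $V$ has codimension at most $\theta$.

   For nonzero $u\in V\cap\Bbbk^{A_i}$, let $\hat u$ be its restriction to the elements of its support with the largest cost $c_i$. The span $W_i$ of these vectors is the associated graded space of $V\cap\Bbbk^{A_i}$. It thus has codimension at most $\theta$ in $\Bbbk^{A_i}$.

   If the three largest costs do not add up to the optimal cost, then $T(\hat u_1,\hat u_2,\hat u_3)=0$. If they do, all other triples in the supports are too cheap to sum to $g$. In that case $T(\hat u_1,\hat u_2,\hat u_3)$ is the coefficient of $g$ in $u_1u_2u_3=0$. So $T$ vanishes on $W_1\times W_2\times W_3$.

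2. *There is a unique optimal weighting.* A *weighting* of a vector space is a function of the form $w(\sum\alpha_jb_j)=\max\{w_j:\alpha_j\ne0\}$, for real numbers $w_j$ and some basis $(b_j)$, which we call adapted. Its *energy* $\sum w_j^2$ depends only on the dimensions of the subspaces $\{w\le t\}$.

   Call a triple of weightings *admissible* if $T(u_1,u_2,u_3)\ne0$ implies that the weights of $u_1,u_2,u_3$ sum to at least 1. It suffices to check this on adapted bases. As $T$ has only finitely many zero patterns in bases, the least total energy of an admissible triple is attained.

   Any two flags have a common adapted basis. Averaging two distinct minimizers in such bases would preserve admissibility and lower the energy. So the minimizer is unique.

3. *Contradiction.* By uniqueness, the minimizer is invariant under all characters, so the standard bases are adapted to it. Each of the $s$ disjoint words $x^k$ contributes at least $1/3$ to its energy, which is therefore greater than $3\theta$. On the other hand, give weight 0 to a basis of $W_i$ and weight 1 to the vectors completing it to a basis. This triple is admissible and has energy at most $3\theta$.

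Hence some difference $u$ has $p$-power order in $\Gamma$. The matrix with columns $v(y)$, $y\in F'$, has $3s$ rows and at most $s^2$ columns. By Hadamard's inequality its minors are at most $\Delta$, even after adjoining the column $u$. The order of $u$ divides a nonzero minor, so $\tau u\in L(F')$.

By Cramér's rule, $\tau u$ has a rational representation with coefficients at most $\tau\Delta$, and the kernel of the matrix has a rational basis of integer vectors with entries at most $\Delta$. Adding integer multiples of these vectors brings any integer representation within $s^2\Delta$ of the rational one in each coordinate. We may take $K=s^2(\tau+s^2)\Delta$. ∎

We now construct $\Phi$ for a normalized face $F$ of width $d\le d_0$.

*Step 1: cascades.* Put $k=4\kappa^2$. A random map $\varphi:[d]\to[k]$ is injective on the support of a given light word with probability at least $1/2$. There are at most $(dq)^{2\kappa}$ light words. We can therefore fix $O(\kappa\ln^2q)$ maps, one of which is injective on each such support. For each map and each $j\in[k]$, form the two triples of sets
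$$(\{\varphi<j\},\{\varphi=j\},\{\varphi>j\}),\qquad(\{\varphi\le j\},\emptyset,\{\varphi>j\}).\tag{4}$$
By (F3), there are $(\ln q)^{O(1)}$ triples.

Let $Y\subset\Lambda$ consist of $0$, the basis vectors, and all $\langle S,b\rangle$ with $S$ occurring in (4). Its size is small. Call $y,y'\in Y$ *linked* if $|\tau(y-y')|_F\le K$. In the free abelian group on symbols $[y]$, $y\in Y$, consider the following *relations*:

- $[0]$;
- $[y]-[y']$, for linked $y,y'$;
- $[\omega]+\sum_{i=1}^3[\langle S_i,x_{S_i}\rangle]$, for $x\in F$ and $(S_1,S_2,S_3)$ in (4).

Let $E$ be the evaluation map $[y]\mapsto y$. Every relation $\varrho$ satisfies $|\tau E\varrho|_F\le K$; for the third kind, this follows from Lemma 4.2(2).

Let $x\in F$ be light, and let $\varphi$ be injective on its support. Add the relations of $x$ for the first triples in (4), and subtract those for the second triples with $j<k$. Modulo $[0]$, the result is $[\omega]+\sum_S[\langle S,x_S\rangle]$, summed over the classes $S$ of $\varphi$. By Lemma 4.2(1), each nonzero $\langle S,x_S\rangle$ is linked to the corresponding $\langle i,x_i\rangle$. Hence
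$$[\omega]+\sum_{i:\,x_i\ne0}[\langle i,x_i\rangle]\quad\text{lies in the lattice generated by the relations.}\tag{5}$$

*Step 2: special symbols.* Choose a representative in each connected component of the graph of links, and let $\bar y$ denote the representative of $y$. For each triple in (4) with three nonempty parts, take a maximal family of words $x\in F$ such that, for each $i$, the vectors $\langle S_i,x_{S_i}\rangle$ lie in distinct components. By Lemma 6.3 and Lemma 4.2(2), the family has fewer than $s$ members.

Declare the representatives of all these vectors, and of $0$ and $\omega$, to be *special*. There are $\theta(\ln q)^{O(1)}$ special symbols.

The *reduced relations* are $[0]$, all $[y]-[\bar y]$, and the relations of the third kind with each term replaced by its representative. They generate the same lattice, and each is a signed sum of $O(|Y|)$ original relations. By maximality of the families, each has at most two nonspecial terms, counted with multiplicity.

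*Step 3: elimination.* Join two distinct nonspecial symbols if they occur together in a reduced relation, and choose a rooted spanning forest of this graph. For nonspecial $y$, add to $[y]$ the relations along the path to its root, with signs chosen to cancel all nonspecial terms except the root. Call the result $\Psi_1[y]$. It equals $\pm[\text{root}]$ plus special terms. Let $\Psi_1$ fix the special symbols.

For every reduced relation $\varrho$, the nonspecial part of $\Psi_1\varrho$ is $\gamma[y_0]$, with $y_0$ a root and $|\gamma|\le2$. For each root $y_0$ for which some $\varrho$ has $\gamma\ne0$, fix one such $\varrho$ and put
$$\Psi_2[y_0]=2[y_0]-(2/\gamma)\Psi_1\varrho.$$
This is a combination of special symbols. On all other symbols let $\Psi_2$ be multiplication by 2.

Then $\Psi=\Psi_2\Psi_1$ maps every relation into the span of the special symbols. Also, $2[y]-\Psi[y]$ is a signed sum of $O(|Y|)$ reduced relations.

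Define $\Phi e=E\Psi[e]$ on the basis of $\Lambda$. We obtain $\|\Phi e\|=O(d|Y|)$ and $|\tau(2e-\Phi e)|_F=O(K|Y|^2)$, which are (a) and (b). By (5) and Lemma 4.2(3), $\Phi(L(F))$ lies in the span of the special vectors, which gives (c). This completes the proof of Proposition 6.2. ∎

## VII. Upper Bounds

By Hadamard's inequality, a determinant of order at most $\Theta q^{o(1)}$ whose columns have small norm is moderate. We use this repeatedly. Given $F$ and $\Phi$ as in Proposition 6.2, choose $x^1,\dots,x^k\in F$ such that the $\Phi v(x^j)$ form a basis of $\mathbb Q\Phi(L(F))$.

### A. Facet Coefficients

**Proposition 7.1.** *In every width $d\ge3$, the coefficients $\xi(\langle i,a\rangle)$ of every facet functional are moderate. If $d\le d_0$, so are all the values $\xi(v(x))$.*

*Proof.* Normalize the corresponding face $F$, with costs $c_i(a)=\xi(\langle i,a\rangle)$.

1. Suppose that $d\le d_0$. Property (b) gives $\xi\circ\Phi=2\xi$. As $L(F)$ has corank one, $\Phi(\Lambda)$ has rank exactly $k+1$. Choose $k+1$ coordinates onto which it projects injectively. In these coordinates,
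$$u\mapsto\det\big(\Phi u,\Phi v(x^1),\dots,\Phi v(x^k)\big)$$
is a nonzero integer functional vanishing on $L(F)$. It is therefore an integer multiple of $\xi$, and its values on the basis are moderate.

2. Suppose that $d>d_0$. If some $\langle i,a\rangle$ is unused, then $\xi$ is the corresponding coordinate functional and we are done. Otherwise each occurs in a light word of $F$, by Lemma 4.2(3).

   For each $a\ne0$, reserve $4q$ columns with the least costs $c_i(a)$. Let $I$ be the set of all reserved columns, so that $|I|\le d_0$. In a light word $x\in F$, move each nonzero entry outside $I$ to a vacant column reserved for its value. No move raises the cost. Hence the result $x'$ lies in $F$, and every move preserves the cost. All coefficients of $\xi$ thus already occur in $I$. By part 1, it remains to show that the restriction of $\xi$ to $I$ defines a facet.

   Let $\xi'$ be any functional of width $|I|$ vanishing on the words of $F$ supported in $I$. A moved entry $a$, now in column $j$, could instead have gone to any column reserved for $a$ that is vacant in $x'$. There are more than $2q$ of these. So $\xi'(\langle j,a\rangle)$ equals the strict majority value of $\xi'(\langle\cdot,a\rangle)$ on the columns reserved for $a$.

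   Extend $\xi'$ by giving this value to every $\langle i,a\rangle$ with $i\notin I$. The extension vanishes on all light words of $F$, hence on $L(F)$. It is therefore a multiple of $\xi$, as required. ∎

This proves the upper bound in Theorem 3.3.

### B. Cover Degrees

**Proposition 7.2.** *For every feasible profile $h$, of any width and height, there is a moderate integer $t\ge1$ such that $th$ is realizable.*

*Proof.* If $t$ times a merged profile from Proposition 6.1 is realizable, then so is $th$: split each pair sum into its pair. We may therefore assume that $d\le d_0$. For $d\le2$ one can take $t=1$, so let $d\ge3$.

Let $F$ be the face cut out by the facet functionals that vanish at $h$, and normalize it. Let $F_1\subseteq F$ consist of $x^1,\dots,x^k$ and the words in fixed shortest representations of the vectors $\tau(2e-\Phi e)$. Its size is moderate. Let $\delta$ be the absolute value of a nonzero $k\times k$ minor of the vectors $\Phi v(x^j)$, with $\delta=1$ if $k=0$.

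Consider any $u\in\Lambda$ in the linear span of $L(F)$ with $\|u\|\le dq(d+1)$. By Cramér's rule, there are moderate integers $z_j$ such that $u'=\delta u-\sum_jz_jv(x^j)$ satisfies $\Phi u'=0$. Then $2\tau u'=\tau(2u'-\Phi u')$, and (b) yields
$$2\tau\delta\,u=\sum_{x\in F_1}\gamma_xv(x),\qquad\gamma_x\in\mathbb Z,\quad|\gamma_x|\le K',\tag{6}$$
for a moderate integer $K'$ independent of $u$.

Put $b=K'\sum_{x\in F_1}v(x)$. Facet functionals that vanish at $h$ also vanish at $b$. All others are at least 1 at $h$, and are moderate at $b$ by Proposition 7.1. Hence $t_1h-b$ lies in the cone for some moderate integer $t_1\ge1$.

By Carathéodory's theorem, $t_1h-b$ is a nonnegative combination of at most $dq$ vectors $v(x)$, necessarily with $x\in F$. Rounding the coefficients down gives
$$t_1h=b+b'+u,$$
where $b'$ is a sum of vectors $v(x)$, and $u$ is as above. Multiply by $2\tau\delta$ and substitute (6). The contribution of $b$ absorbs every negative coefficient, so $2\tau\delta t_1h$ is realizable. ∎

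*Proof of the upper bound in Theorem 3.1.* Let $Z=\lfloor\exp(\Theta q^{\varepsilon/2})\rfloor$. For large $q$, Proposition 7.2 gives each profile $h^j$ of Lemma 4.1 a multiplier $t_j\le Z$. Hence
$$M(f)/N(f)\le\operatorname{lcm}_j t_j\le\min\{Z^m,\ Z!\}.$$
The bound follows, since $\ln Z!\le Z^2\le\exp(\Theta q^\varepsilon)$. ∎

## VIII. Future Research

For rings that are not standard, such as $\mathbb Z_6^\nu$, our bounds leave a gap between $\theta$ and $q$. The factors $q^{o(1)}$ have not been optimized, and the theorems give no useful numerical information for small alphabets. Exact values for $\mathbb F_8$ and $\mathbb Z_8$ would be of interest.

Our results concern the exact realization of worst-case pseudocodewords. It remains open how much the vertices that require large covers contribute to the error probability of a typical code, for instance under PSK modulation.

## Appendix: Proof of Proposition 6.1

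Let $h$ have height $N$, and put $p_l=h_l/N$. Translate the columns so that $0$ is a most frequent entry of each. For $a\ne0$, put $\rho(a)=\sum_lp_l(a)$.

Let $R_k=(8q^2)^k$, and let $H_k$ be the subgroup generated by the elements $a\ne0$ with $\rho(a)\ge R_k$. These subgroups decrease with $k$, so $H_k=H_{k+1}$ for some $0\le k\le\log_2q$. Call this subgroup $H$. It is generated by $A=\{a\ne0:\rho(a)\ge R_{k+1}\}$, and $\rho(a)<R_k$ for $a\notin H$.

Put $W=2qR_k$ and $W'=(2q+2)W$. Choose $d_0\ge4q^2$ to be at least $qW'+1$ for every possible $k$. This allows $d_0=\exp(O(\ln^2q))$. We merge two columns modulo $H$, and then lift the result.

*Step 1: balancing the rows.* Take a table for a multiple of $h$ and reduce it modulo $H$. The average number of nonzero entries in a row, its *weight*, is less than $qR_k$. Among tables over $G/H$ with these column counts, choose one minimizing the sum of the squared weights.

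Suppose that the weight of a row $x$ exceeds that of a row $y$ by more than $q$. Then there are $q$ columns in which $x$ is nonzero and $y$ is zero. By (F3), some nonempty set of these entries sums to zero. Moving them from $x$ to $y$ lowers the sum of squares, a contradiction. Hence every row has weight at most $qR_k+q\le W$.

*Step 2: separating two columns.* For each nonzero $a\in G/H$, reserve $W'$ columns in which $a$ occurs most often. Some two columns $i,j$ are unreserved. Let $n_a$ be the larger of their counts of $a$, and process their nonzero entries in order of nondecreasing $n_a$.

To an entry $a$ in row $x$, assign a *partner*. This is an entry $a$ in some row $y$ and some column $l$ reserved for $a$, subject to three conditions:

- $x_l=0$;
- $l$ differs from the column already chosen for the other entry of row $x$, if there is one;
- row $y$ contains no earlier partner.

At least $W'-W-1\ge2qW$ columns meet the first two conditions. They contain at least $2qWn_a$ entries $a$, which lie in at least $2qn_a$ rows. At most $2(q-1)n_a$ rows contain earlier partners, so a partner exists.

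Now simultaneously move each processed entry, within its row, to the column of its partner. Move the partner, within its row, to the column from which that entry came. No two entries land in the same cell. Row sums, row weights and column counts are unchanged. Since partners lie in distinct rows, no row is now nonzero in both $i$ and $j$.

We can therefore pair the $N$ entries of columns $i$ and $j$ of $h$ so that no pair has both members outside $H$. Let $h'$ be the merged profile. Adding columns $i$ and $j$ of our table gives a table for a multiple of $h'$ modulo $H$, with row weights at most $W$.

*Step 3: lifting.* We construct a random word over $G$ whose marginals are $p_l=h'_l/N$. Let $\bar x$ be a uniformly random row of the last table.

For each $a\in A$ in turn, select a set $J_a$ of $2q$ columns, one column at a time. A column is available if it is unmerged, not yet selected, and zero in $\bar x$. Among the available columns, choose $l$ with probability proportional to $p_l(a)$. The available mass is always at least $R_{k+1}-2-W-2q^2\ge2q^2$. Hence
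$$\pi_l(a):=\Pr(l\in J_a)\le p_l(a)/q.$$

Form a measure $p'_l$ from $p_l$ by subtracting $\pi_l(a)/2$ at both $a$ and $0$, for each $a\in A$. It is nonnegative, because $p_l(a)\le p_l(0)$ in every unmerged column. Its mass on a coset of $H$ is the probability that $\bar x_l$ is that coset and $l$ is unselected. For each unselected column, draw $x_l$ from $p'_l$ conditioned on the coset $\bar x_l$.

The amount still needed to reach the target lies in $H$. Write it as $\sum_{a\in A}s_aa$ with $0\le s_a<q$. For each $a$, choose the number $s_a$ with probability $s_a/q$, and the number $s_a+q$ otherwise. Put $a$ in that many uniformly chosen columns of $J_a$, and $0$ in the others. Since $qa=0$, the result is a word.

The chosen number has mean $q$, so each column of $J_a$ receives $a$ or $0$ with conditional probability $1/2$. This restores exactly the mass that was subtracted. The marginals are therefore $p_l$, and $h'$ is feasible. ∎
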